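\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\inter}{int}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A threshold at $\sqrt2$ in the reverse isoperimetric inequality for unions of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The surface area of a union of unit balls in $\R^d$ is at most $d$ times its volume. We replace the balls by arbitrary convex bodies, each lying between two concentric balls of radii $1$ and $\kappa$. We prove that the largest possible ratio of surface area to volume is polynomial in $d$ for every fixed $\kappa<\sqrt2$, subexponential for $\kappa=\sqrt2$, and exponential for every fixed $\kappa>\sqrt2$. The same threshold governs the Gaussian surface area.

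We also show that for finite unions of rotated unit cubes the supremum of the ratio lies between $2^d/12$ and $5\cdot 2^d\sqrt{\log(2d)}$, whereas for translates it equals $2d$. This determines the constant in the $d$-dimensional version of Keleti's perimeter-to-area problem up to a factor of order $\sqrt{\log d}$.
\end{abstract}

\noindent 2020 \emph{Mathematics Subject Classification}: Primary 52A40; Secondary 28A75, 60G15.

\section{Introduction}

Let $d\ge2$, let $B=B_2^d$ be the closed Euclidean unit ball and put $U_\e=U+\e B$. We write $|\cdot|$ for the volume and $\gamma_d$ for the standard Gaussian measure. The corresponding upper surface areas are
\[
 |\partial U|_+=\limsup_{\e\to0^+}\frac{|U_\e\setminus U|}{\e},\qquad
 \gamma_d^+(\partial U)=\limsup_{\e\to0^+}\frac{\gamma_d(U_\e\setminus U)}{\e}.
\]
The letter $C$ denotes positive universal constants, not always the same.

Jog \cite{J20} studied reverse isoperimetric inequalities for $r$-parallel sets, that is, for unions of balls of radius $r$. His constants were exponential in the dimension. Nayar \cite{N21} showed that every such set $U$ satisfies
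\begin{equation}\label{eq:nayar}
 |\partial U|_+\le\frac dr\,|U|,\qquad \gamma_d^+(\partial U)\le18d\max(\sqrt d,r^{-1}).
\end{equation}
The proof rests on the monotonicity of $s\mapsto|sA+K|$ for convex $K$, see \cite{S76,FM14}. It therefore requires all the members of the union to be translates of one body.

We ask how far the bodies may be from balls before the polynomial dependence on $d$ is lost. Let $r>0$ and $\kappa\ge1$. A compact convex set $K$ will be called an \emph{$(r,\kappa)$-body} if
\[
 c+rB\subset K\subset c+\kappa rB
\]
for some point $c$, its center. The union of an arbitrary family of $(r,\kappa)$-bodies will be called an \emph{$(r,\kappa)$-set}. Such sets are Lebesgue measurable (Lemma \ref{lem:finite}), and $(r,1)$-sets are exactly the $r$-parallel sets. Let $\Lambda_d(\kappa)$ be the least constant such that
\[
 |\partial U|_+\le\frac{\Lambda_d(\kappa)}{r}\,|U|
\]
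for all $(r,\kappa)$-sets in $\R^d$ of finite volume. By scaling it does not depend on $r$, and $\Lambda_d(1)=d$.

In a fixed dimension bounds of this type are well known. Keleti \cite{K98} and Gyenes \cite{G05,G11} proved them for finite unions of congruent convex bodies. Barles, Cardaliaguet, Ley and Monteillet \cite{BCLM09} bounded the perimeter of sets with an interior cone property. The usual method is to treat separately the boundary points at which a given direction enters the body, and then to sum or average over the directions. For every fixed $\kappa>1$ this costs a factor exponential in $d$. Our main result says that an exponential factor is necessary precisely when $\kappa>\sqrt2$.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(a)] If $1\le\kappa<\sqrt2$, then
\[
 \Lambda_d(\kappa)\le d^{\,C/(\sqrt2-\kappa)^2}.
\]
\item[(b)] If $\kappa>\sqrt2$, then
\[
 \Lambda_d(\kappa)\ge\frac{q^{d-1}}{25(\kappa+1)},\qquad\text{where}\quad q=\frac{\kappa^2}{2\sqrt{\kappa^2-1}}>1.
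\]
This holds already for unions of congruent copies of a single body.
\item[(c)] If $\kappa\ge\sqrt2$, then $\limsup_{d\to\infty}\Lambda_d(\kappa)^{1/d}\le\sqrt{\kappa^2-1}$. In particular $\Lambda_d(\sqrt2)=e^{o(d)}$.
\end{enumerate}
\end{thm}

Part (a) applies to the classical cone condition. Suppose that every point of $U$ is the vertex of a circular cone of half-angle $\theta\le\pi/2$ whose part within distance $h$ of the vertex lies in $U$. Then $U$ is an $(\frac h{\kappa+1},\kappa)$-set with $\kappa=1/\sin\theta$, and $\kappa<\sqrt2$ means that the opening angle $2\theta$ exceeds a right angle.

The Gaussian problem has the same threshold.

\begin{thm}\label{thm:gauss}
Every $(r,\kappa)$-set $U$ satisfies
\[
 \gamma_d^+(\partial U)\le C\Lambda_d(\kappa)\max(\kappa\sqrt d,r^{-1}).
\]
For $\kappa<\sqrt2$ this is at most $d^{\,C/(\sqrt2-\kappa)^2}\max(1,r^{-1})$. For $\kappa>\sqrt2$ and every $r>0$ there is an $(r,\kappa)$-set with $\gamma_d^+(\partial U)\ge q^{d-1}/70$.
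\end{thm}

Integrating \eqref{eq:nayar} gives $|U_{r/d}|\le e|U|$ for $r$-parallel sets. An inequality of this kind, with a polynomially small enlargement, survives on both sides of the threshold.

\begin{thm}\label{thm:volume}
For every $\kappa\ge1$ and every $(r,\kappa)$-set $U$,
\[
 |U_\e|\le e^{C\kappa^2}|U|\qquad\text{whenever}\quad 0<\e\le r\,d^{-C\kappa^2}.
\]
The order $\kappa^2$ of the exponent of $d$ is optimal. Namely, if $k$ is an integer and $0<p<k<\kappa^2$, then the supremum of $|U_{d^{-p}}|/|U|$ over nonempty bounded $(1,\kappa)$-sets in $\R^d$ tends to infinity with $d$.
\end{thm}

Our last result concerns cubes. For unions of translates of the unit cube the ratio of surface area to volume is at most $2d$, by the version of \eqref{eq:nayar} for general bodies proved in \cite{N21}. Keleti asked whether in the plane the bound $4$ remains valid when rotations are allowed. Gyenes \cite{G11} proved the bound $5.6$. Kiss and Vidny\'anszky \cite{KV15} answered the question in the negative, reported an example with ratio about $4.34$, and asked about higher dimensions. We show that there the effect of rotations is exponential.

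\begin{thm}\label{thm:cubes}
Let $\Gamma_d$ be the supremum of the ratio of surface area to volume over finite unions of arbitrarily placed and rotated unit cubes in $\R^d$. Then
\[
 \frac1{12}\cdot2^d\le\Gamma_d\le5\cdot2^d\sqrt{\log(2d)}.
\]
\end{thm}

The upper bound is Gyenes's averaging argument carried out in $\R^d$. The new part is the construction.

Let us explain where $\sqrt2$ comes from. Put $\sin\theta=1/\kappa$ and let $\delta$ be the distance to the complement of $U$. At each boundary point there is an interior cone of half-angle $\theta$, and along its axis $\delta$ grows at average rate at least $\sin\theta$. The points of the axis may be very atypical. Nevertheless, an entropy argument shows that at some polynomially small scale this growth can be seen from a Gaussian perturbation of the boundary point. With probability independent of $d$, the gradient of $\delta$ at the perturbed point makes an angle at most about $\pi/2-\theta$ with the axis. If $\theta>\pi/4$, this gradient points into the cone, so one direction does the work of exponentially many.

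At $\kappa=1$ our general bounds are weaker than \eqref{eq:nayar}. We do not know whether $\Lambda_d(\kappa)=O(d)$ for every fixed $\kappa<\sqrt2$, and we do not determine the exponential rate for $\kappa>\sqrt2$.

\section{Proofs}

Throughout, $\theta\in(0,\pi/2]$ is defined by $\sin\theta=1/\kappa$. We denote by $G$ a standard Gaussian vector independent of everything else, and by $\varphi_\tau$ the density of $\sqrt\tau G$. For a measure $\nu$ we put $\nu_\tau=\nu*\varphi_\tau$.

We start with some facts about a finite union $U$ of convex bodies; see \cite{M12} for the background on perimeter. Let $\sigma$ be the $(d-1)$-dimensional Hausdorff measure on the reduced boundary of $U$, and let $\Per(U)$ be its total mass. Lower semicontinuity of the total variation, applied to the functions $(1-\dist(\cdot,U)/\e)_+$, gives
\begin{equation}\label{eq:lsc}
 \int f\,\dd\sigma\le\liminf_{\e\to0^+}\frac1\e\int_{U_\e\setminus U}f(x)\,\dd x
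\end{equation}
for continuous $f\ge0$. For $x\in\partial U$ let $K(x)$ be the first body of the family that contains $x$. Let $n(x)$ be an inner unit normal to $K(x)$ at $x$, which is unique $\sigma$-almost everywhere. By the area formula, for a unit vector $u$ and a Borel function $f\ge0$,
\begin{equation}\label{eq:area}
 \int f(x)\,|\scal u{n(x)}|\,\dd\sigma(x)\le\int_{u^\perp}\ \sum_{x\in\partial U\cap(z+\R u)}f(x)\ \dd z.
\end{equation}
The set of $t>0$ with $x+tu\in\inter K(x)$ is an interval $(0,\ell(x,u))$, possibly empty. The corresponding open segments contain no points of $\partial U$, so for fixed $u$ they are pairwise disjoint. Hence \eqref{eq:area} yields
\begin{equation}\label{eq:rays}
 \int\ell(x,u)\,|\scal u{n(x)}|\,\dd\sigma(x)\le|U|.
\end{equation}
By homogeneity this holds for all $u\ne0$. This is the inequality behind Gyenes's method.

Suppose now that the bodies are $(1,\kappa)$-bodies. Let $a(x)$ be the unit vector pointing from $x\in\partial U$ to a fixed center of $K(x)$. The distance from $x$ to this center is in $[1,\kappa]$, so by convexity
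\begin{equation}\label{eq:cone}
 x+sa(x)+(s\sin\theta)B\subset K(x),\qquad0\le s\le1.
\end{equation}

\begin{lem}\label{lem:graph}
Let $U$ be a finite union of $(1,\kappa)$-bodies, let $0<\psi<\theta$ and put $\eta=\sin(\theta-\psi)$. For a unit vector $u$ let $\Sigma_u=\{x\in\partial U:\angle(a(x),u)\le\psi\}$. Then $\sigma(\Sigma_u)\le\eta^{-2}|U|$, and
\[
 \int_{\Sigma_u}\varphi_\tau(y-x)\,\dd\sigma(x)\le\frac2{\eta^2\sqrt\tau},\qquad y\in\R^d,\quad0<\tau\le1.
\]
\end{lem}

\begin{proof}
Let $x\in\Sigma_u$. By \eqref{eq:cone} we have $\angle(a(x),n(x))\le\pi/2-\theta$, and so $\scal u{n(x)}\ge\eta$. The point $x+\scal{a(x)}uu$ is within distance $\sin\psi<\sin\theta$ of $x+a(x)$, and so $\ell(x,u)\ge\cos\psi\ge\eta$. The first claim now follows from \eqref{eq:rays}.

The bound on $\ell$ also shows that the points of $\Sigma_u$ on a line parallel to $u$ are $\eta$-separated. The sum of the values of a unimodal probability density over an $\eta$-separated subset of $\R$ is at most its maximum plus $1/\eta$. By \eqref{eq:area}, the integral in the second claim is thus at most $\eta^{-1}((2\pi\tau)^{-1/2}+\eta^{-1})$.
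\end{proof}

\begin{lem}\label{lem:finite}
The constant $\Lambda_d(\kappa)$ is finite, and it equals the supremum of $\Per(U)/|U|$ over finite unions of $(1,\kappa)$-bodies. Every $(r,\kappa)$-set $U$ is Lebesgue measurable and satisfies
\begin{equation}\label{eq:growth}
 |U_\e|\le(1+\e/r)^{\Lambda_d(\kappa)}|U|,\qquad\e>0.
\end{equation}
\end{lem}

\begin{proof}
Call the supremum $\Lambda$. It is finite by the first claim of Lemma \ref{lem:graph}, since finitely many caps of radius $\theta/2$ cover the sphere. If $U$ is a finite union of $(r,\kappa)$-bodies, then $U_t$ is a finite union of $(r+t,\kappa)$-bodies. By the coarea formula $t\mapsto|U_t|$ is locally absolutely continuous, with derivative $\Per(U_t)\le\Lambda|U_t|/(r+t)$ almost everywhere. Therefore $|U_\e|\le(1+\e/r)^\Lambda|U|$.

For a general $(r,\kappa)$-set, the open $\e$-neighborhood of $U$ is the union of the open $\e$-neighborhoods of countably many of the bodies. Its volume is therefore at most $(1+\e/r)^\Lambda|\inter U|$. Letting $\e\to0$ for bounded subfamilies, we see that $\partial U$ is a null set. This gives measurability, as well as \eqref{eq:growth} with the exponent $\Lambda$. Hence $\Lambda_d(\kappa)\le\Lambda$. The opposite inequality is \eqref{eq:lsc} with $f=1$.
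\end{proof}

The upper bound in Theorem \ref{thm:gauss} comes next, because it is an ingredient of the proof of Theorem \ref{thm:main}. The passage from volume to Gaussian measure is that of \cite{J20,N21}.

\begin{proof}[Proof of the first inequality in Theorem \ref{thm:gauss}]
Put $\rho=\min(r,1/(\kappa\sqrt d))$. A convex body is a union of smaller homothetic copies of itself. Thus $U$ is a union of $(\rho,\kappa)$-bodies, and these have diameter at most $2/\sqrt d$. Let $U^t$ be the union of those which meet $(t+d^{-1/2})B$. Then $U^t\subset(t+b)B$ with $b=3/\sqrt d$. For $\e\le d^{-1/2}$ the set $(U_\e\setminus U)\cap tB$ is contained in $(U^t)_\e\setminus U^t$, so \eqref{eq:growth} gives
\begin{align*}
 \gamma_d(U_\e\setminus U)&=(2\pi)^{-d/2}\int_0^\infty te^{-t^2/2}\,|(U_\e\setminus U)\cap tB|\,\dd t\\
 &\le\big((1+\e/\rho)^{\Lambda_d(\kappa)}-1\big)(2\pi)^{-d/2}\int_0^\infty te^{-t^2/2}\,|(t+b)B|\,\dd t.
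\end{align*}
The last integral equals $\int e^{-(|x|-b)_+^2/2}\dd x\le(2\pi)^{d/2}\E e^{b|G|}$. By Gaussian concentration $\E e^{b|G|}\le e^{b\sqrt d+b^2/2}\le C$. Hence $\gamma_d^+(\partial U)\le C\Lambda_d(\kappa)/\rho$.
\end{proof}

We turn to the analytic part of the argument. Until the end of the proof of Proposition \ref{prop:key}, we fix a compact set $U$ of positive volume and a $1$-Lipschitz function $\delta$ on $\R^d$ which vanishes outside $U$. Put $\beta=1/|U|$. For a smooth probability density $f$ define
\[
 H(f)=\int(f+\beta)\log\Big(1+\frac f\beta\Big)\dd x,\qquad J(f)=\int\frac{|\nabla f|^2}{f+\beta}\,\dd x.
\]
These are the entropy and the Fisher information of $f$ placed on a constant background. The background gives mass only $1$ to $U$, and it makes $H$ nonnegative. If $\nu$ is a compactly supported probability measure, then the heat equation and integration by parts give de Bruijn's identity $\frac\dd{\dd\tau}H(\nu_\tau)=-\frac12J(\nu_\tau)$. Since $\beta\log(1+f/\beta)\le f$, we obtain
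\begin{equation}\label{eq:debruijn}
 \int_{\tau_0}^\infty J(\nu_\tau)\,\dd\tau\le2H(\nu_{\tau_0})\le2+2\int\nu_{\tau_0}\log\Big(1+\frac{\nu_{\tau_0}}\beta\Big)\dd x.
\end{equation}

The following transport estimate uses F\"ollmer's drift \cite{F85}. The coupling is the one by which Lehec \cite[Section 3.1]{L13} proves Talagrand's inequality. We compute its cost exactly, using the martingale property of the drift.

\begin{lem}\label{lem:transport}
For every compactly supported probability measure $\nu$ and every $T>0$,
\[
 \Big|\int\delta\,\dd\nu-\int\delta\,\nu_{2T}\,\dd x\Big|^2\le8\int_0^T\tau J(\nu_\tau)\,\dd\tau.
\]
\end{lem}

\begin{proof}
Fix $\eta>0$ and put $f_\tau=\nu_{\tau+\eta}+\beta$ for $\tau\ge0$. This is a bounded solution of the heat equation, it is at least $\beta$, and its derivatives are bounded. Let $W$ be a standard Brownian motion. For $y\in\R^d$ solve
\[
 Z_t=y+W_t+\int_0^tv_s\,\dd s,\qquad v_t=\nabla\log f_{T-t}(Z_t),\qquad0\le t\le T.
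\]
This is Doob's transform of Brownian motion, so $Z_t$ has density $\varphi_t(z-y)f_{T-t}(z)/f_T(y)$. Moreover $(v_t)$ is a bounded martingale, by It\^o's formula; see \cite[Section 2.5]{L13}. Consequently $\E\scal{v_t}{v_s}=\E|v_t|^2$ for $t\le s$, and
\[
 \E|Z_T-y-W_T|^2=2\int_0^T(T-t)\,\E|v_t|^2\,\dd t.
\]

Now consider the $\sigma$-finite measure $\mathbb M=f_T(y)\dd y\otimes\p$. Its image under $Z_t$ has density $f_{T-t}$, and its image under $y+W_T$ has density $f_{2T}$. In particular
\[
 \int|Z_T-y-W_T|^2\,\dd\mathbb M=2\int_0^T\tau J(\nu_{\tau+\eta})\,\dd\tau\le2\int_0^{T+\eta}\tau J(\nu_\tau)\,\dd\tau.
\]
The difference $\delta(Z_T)-\delta(y+W_T)$ vanishes unless one of the two points is in $U$. The $\mathbb M$-measure of this event is at most $\int_Uf_0+\int_Uf_{2T}\le4$. The integral of the difference is $\int\delta\,(\nu_\eta-\nu_{2T+\eta})\,\dd x$, because the background cancels. Apply the Cauchy--Schwarz inequality and let $\eta\to0$.
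\end{proof}

The next proposition is the main step. In it $a$ may depend on $X$ in an arbitrary way.

\begin{prop}\label{prop:key}
Let $M\ge1$ and $0<3\e\le\alpha\le1$, and put $s_0=M^{-1}d^{-384/\e^2}$. Let $X$ be a bounded random vector with law $\mu$, and let $a$ be a random unit vector on the same probability space. Assume that
\begin{align}
 |U|\cdot\|\mu_\tau\|_\infty&\le M/\sqrt\tau&&\text{for }0<\tau\le1,\label{eq:hyp1}\\
 \E\delta(X+sa)-\E\delta(X)&\ge\alpha s&&\text{for }s_0\le s\le1.\label{eq:hyp2}
\end{align}
Then there is $\tau\in[\e^2s_0^2/32,1]$ such that
\[
 \p\Big(\scal{\nabla\delta(X+\sqrt\tau G)}a>\alpha-3\e\Big)\ge e^{-33/\e^2}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: conditioning on a noisy copy of $a$.} For $\lambda\ge1$ let $\xi=a+G'/\sqrt\lambda$, where $G'$ is another independent standard Gaussian vector. Let $\mu^\xi$ be the conditional law of $X$ given $\xi$, and put $J_\lambda(\tau)=\E J(\mu^\xi_\tau)$. We claim that for $0<\tau_0\le1$
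\begin{equation}\label{eq:budget}
 \int_{\tau_0}^\infty J_\lambda(\tau)\,\dd\tau\le5+\log\frac{M^2}{\tau_0}+d\log\Big(1+\frac\lambda d\Big).
\end{equation}
Let $R=\mu^\xi_{\tau_0}/\mu_{\tau_0}$. By \eqref{eq:hyp1},
\[
 \log(1+\mu^\xi_{\tau_0}/\beta)\le\log(2M/\sqrt{\tau_0})+\log_+R.
\]
We have $R\log_+R\le R\log R+1/e$. Writing $I$ for mutual information, we get
\[
 \E\int\mu^\xi_{\tau_0}\log_+R\,\dd x\le\frac1e+I(\xi;X+\sqrt{\tau_0}G)\le\frac1e+I(\xi;a)\le\frac1e+\frac d2\log\Big(1+\frac\lambda d\Big).
\]
The last two steps are the data processing inequality and the capacity bound for the Gaussian channel, see \cite{CT06}. Now \eqref{eq:budget} follows from \eqref{eq:debruijn}, since $2(1+\log2+1/e)<5$.

\emph{Step 2: the effect of smoothing at scale $s$.} Fix $s>0$ and let $\nu$ be the law of $X+sa$. If $\tau=s^2/\lambda$, then
\[
 X+s\xi+\sqrt\tau G=X+sa+\sqrt\tau(G+G'),
\]
which means that $\nu_{2\tau}=\E\,\mu^\xi_\tau(\cdot-s\xi)$. The functional $J$ is convex and translation invariant. Therefore
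\begin{equation}\label{eq:convex}
 J(\nu_{2s^2/\lambda})\le J_\lambda(s^2/\lambda).
\end{equation}
The same holds for $\nu=\mu$, because $\mu_{2\tau}=\E\,\mu^\xi_\tau(\cdot-\sqrt\tau G)$.

Put $\lambda_0=128/\e^2$. Apply Lemma \ref{lem:transport} to these two measures with $T=2s^2/\lambda_0$, substitute $\tau=2s^2/\lambda$ in the integral, and use \eqref{eq:convex}. For $t=0$ and $t=s$ this gives
\begin{equation}\label{eq:Delta}
 \big|\E\delta(X+ta+\sqrt{2T}G)-\E\delta(X+ta)\big|^2\le\Delta(s):=32s^4\int_{\lambda_0}^\infty J_\lambda(s^2/\lambda)\,\frac{\dd\lambda}{\lambda^3}.
\end{equation}

\emph{Step 3: choosing the scale.} Let $L=\log(1/s_0)=\log M+3\lambda_0\log d$. We exchange the integrals below, substitute $\tau=s^2/\lambda$ for fixed $\lambda$, and use \eqref{eq:budget}:
\begin{align*}
 \int_{s_0}^1\frac{\Delta(s)}{s^2}\,\frac{\dd s}s
 &=16\int_{\lambda_0}^\infty\int_{s_0^2/\lambda}^{1/\lambda}J_\lambda(\tau)\,\dd\tau\,\frac{\dd\lambda}{\lambda^2}\\
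 &\le16\int_{\lambda_0}^\infty\Big(4L+5+\log\lambda+d\log\Big(1+\frac\lambda d\Big)\Big)\frac{\dd\lambda}{\lambda^2}.
\end{align*}
We have $\int_1^\infty(5+\log\lambda)\lambda^{-2}\dd\lambda=6$ and
\[
 \int_1^\infty d\log\Big(1+\frac\lambda d\Big)\frac{\dd\lambda}{\lambda^2}=d\log\Big(1+\frac1d\Big)+\log(d+1)\le1+\log(d+1).
\]
Also $7+\log(d+1)\le12\log d\le4L/\lambda_0$. Thus
\[
 \int_{s_0}^1\frac{\Delta(s)}{s^2}\,\frac{\dd s}s\le\frac{128L}{\lambda_0}=\e^2\int_{s_0}^1\frac{\dd s}s,
\]
and there is $s\in[s_0,1]$ with $\Delta(s)\le\e^2s^2$. We fix this $s$ and put $\tau=2T=\e^2s^2/32$.

\emph{Step 4: removing the shift.} The function $g(t)=\E\delta(X+ta+\sqrt\tau G)$ is smooth. By \eqref{eq:hyp2} and \eqref{eq:Delta} we have $g(s)-g(0)\ge(\alpha-2\e)s$. Hence for some $t\in[0,s]$
\[
 \E\scal{\nabla\delta(X+ta+\sqrt\tau G)}a=g'(t)\ge\alpha-2\e.
\]
The random variable on the left is at most $1$ and $\alpha-3\e\ge0$, so it exceeds $\alpha-3\e$ with probability at least $\e$. For a Borel set $A$ and a vector $v$, the Cauchy--Schwarz inequality gives $\gamma_d(A-v)\le e^{|v|^2/2}\gamma_d(A)^{1/2}$. We apply this conditionally on $(X,a)$ with $v=ta/\sqrt\tau$, for which $|v|^2\le32/\e^2$, and then average using Jensen's inequality. The probability in the statement is thus at least $\e^2e^{-32/\e^2}\ge e^{-33/\e^2}$.
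\end{proof}

To prove Theorem \ref{thm:main} we apply the proposition to a nearly extremal set. For such a set the unknown constant $\Lambda_d(\kappa)$ cancels in the verification of \eqref{eq:hyp1}.

\begin{proof}[Proof of Theorem \ref{thm:main} (a) and (c)]
We show that for $0<\psi<\theta$ with $\psi\le\pi/4$,
\begin{equation}\label{eq:general}
 \Lambda_d(\kappa)\le(\cot\psi)^d\;d^{\,C/(\sin\theta-\sin\psi)^2}.
\end{equation}
Part (a) is the case $\psi=\pi/4$, since $1/\kappa-1/\sqrt2\ge(\sqrt2-\kappa)/2$. For (c), take $d$-th roots and let first $d\to\infty$ and then $\psi\to\theta$.

Write $\Lambda=\Lambda_d(\kappa)$. By Lemma \ref{lem:finite} there is a finite union $U$ of $(1,\kappa)$-bodies with $\Per(U)\ge\Lambda|U|/2$. Let $X$ have law $\mu=\sigma/\Per(U)$, and take
\[
 a=a(X),\qquad\delta=\dist(\cdot,\R^d\setminus U),\qquad\alpha=\sin\theta,\qquad3\e=\sin\theta-\sin\psi.
\]
Condition \eqref{eq:hyp2} follows from \eqref{eq:cone}, as $\delta(X)=0$. For $y\in\R^d$ and $\tau\le1$, apply \eqref{eq:lsc} and the first inequality of Theorem \ref{thm:gauss} to the $(\tau^{-1/2},\kappa)$-set $(U-y)/\sqrt\tau$. After rescaling this reads $\sigma_\tau(y)\le C\Lambda\kappa\sqrt{d/\tau}$. Therefore
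\[
 |U|\,\mu_\tau(y)\le\frac2\Lambda\,\sigma_\tau(y)\le C\kappa\sqrt{d/\tau}.
\]
Since $\kappa\le1/\e$, condition \eqref{eq:hyp1} holds with $M=C\sqrt d/\e$. Proposition \ref{prop:key} gives $\tau\in[d^{-C/\e^2},1]$ such that
\begin{equation}\label{eq:double}
 e^{-33/\e^2}\Per(U)\le\int_U\int_{\{x:\ \scal{\nabla\delta(y)}{a(x)}>\sin\psi\}}\varphi_\tau(y-x)\,\dd\sigma(x)\,\dd y.
\end{equation}
Here we used that $\nabla\delta=0$ outside $U$.

Fix a point $y$ at which $\delta$ is differentiable. As $|\nabla\delta(y)|\le1$, the unit vectors $w$ with $\scal{\nabla\delta(y)}w>\sin\psi$ lie in a ball of radius $\cos\psi$. By a theorem of Rogers \cite{R63}, a ball of radius $R\ge1$ in $\R^d$ can be covered by $Cd^{5/2}R^d$ unit balls. Our ball is thus covered by $N\le Cd^{5/2}(\cot\psi)^d$ balls of radius $\sin\psi$. (In case (a) simply $N=1$.) The intersection of each of them with the unit sphere is contained in a cap of angular radius $\psi$. Hence the inner domain in \eqref{eq:double} is covered by $N$ of the sets $\Sigma_u$. By Lemma \ref{lem:graph},
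\[
 \frac\Lambda2\le\frac{\Per(U)}{|U|}\le\frac{2Ne^{33/\e^2}}{\sin^2(\theta-\psi)\sqrt\tau}.
\]
Since $\sin(\theta-\psi)\ge3\e$ and $d\ge2$, this proves \eqref{eq:general}.
\end{proof}

The examples above the threshold are obtained by attaching to a half-space many cavities with narrow necks. A layer of such cavities removes only an exponentially small part of each finer layer, so exponentially many layers can coexist.

\begin{proof}[Proof of Theorem \ref{thm:main} (b) and of the lower bound in Theorem \ref{thm:gauss}]
Here $\theta<\pi/4$ and $q=1/\sin2\theta$. Put $h=\cot2\theta>0$ and $m=d-1$. In $\R^m\times\R$ consider
\[
 D=B_2^m\times\{0\},\qquad D'=qB_2^m\times\{-h\},\qquad F=\conv(D\cup D').
\]
We claim that every $x\in D'$ is the vertex of an infinite circular cone of half-angle $\theta$ contained in $F\cup\{x_d\ge0\}$.

We may assume that $x$ lies in the plane spanned by $e_1$ and $e_d$. In this plane, the circle with center $-he_d$ and radius $q=\sqrt{1+h^2}$ passes through $\pm e_1$, and from its lower arc the segment $[-e_1,e_1]$ is seen at the angle $2\theta$. The point $x$ lies on or inside this circle. It therefore sees some subsegment $S$ of $[-e_1,e_1]$ at the angle exactly $2\theta$. Rotate this angle about its bisector. The resulting cone meets $\{x_d=0\}$ in an ellipsoid of revolution with axis $S$. If $u$ is the unit vector of the bisector, the quadratic part of the equation of this ellipsoid is $|z|^2\cos^2\theta-u_1^2z_1^2$, so $S$ is its longest axis. Thus the ellipsoid is contained in $D$, and the claim follows.

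Let $N=\lceil q^m\rceil$. Take a small $\rho_1>0$ and put $\rho_{j+1}=\rho_j/(2mq)$. Let $\Pi_1,\dots,\Pi_N$ be independent stationary Poisson processes in $\R^m$, such that a ball of radius $q\rho_j$ contains on average one point of $\Pi_j$. Put
\[
 \Omega=\{x_d\ge0\}\cup\bigcup_{j=1}^N\ \bigcup_{z\in\Pi_j}\big((z,0)+\rho_jF\big).
\]
Let $E_j$ be the set of $z\in\R^m$ with
\[
 \dist(z,\Pi_j)\le q\rho_j\qquad\text{and}\qquad\dist(z,\Pi_i)>(1+1/m)\rho_i\quad\text{for all }i<j.
\]
For every $z$,
\begin{equation}\label{eq:prob}
 \p(z\in E_j)\ge(1-e^{-1})\exp\big(-(N-1)eq^{-m}\big)\ge(1-e^{-1})e^{-e}>\frac1{25}.
\end{equation}
Down to depth $2h\rho_j$, the horizontal sections of a cavity of level $i<j$ have radius at most $\rho_i+2q\rho_j\le(1+1/m)\rho_i$. Cavities of level $i\ge j$ do not go below depth $h\rho_j$. Hence the sets $E_j\times(-2h\rho_j,-h\rho_j)$ are disjoint from $\Omega$. They are also pairwise disjoint.

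By the claim, each point of $E_j\times\{-h\rho_j\}$ is the vertex of a cone of half-angle $\theta$ contained in $\Omega$. In this cone place a congruent copy of the $(r,\kappa)$-body $\conv(rB\cup\{\kappa re_1\})$, with its tip at the vertex. Let $U\subset\Omega$ be the union of all these bodies. For $\e<h\rho_N$,
\begin{equation}\label{eq:prisms}
 U_\e\setminus U\supset\bigcup_{j=1}^NE_j\times(-h\rho_j-\e,-h\rho_j).
\end{equation}
By \eqref{eq:prob} some realization satisfies $\sum_j\gamma_m(E_j)\ge q^m/25$. For this realization
\[
 \gamma_d^+(\partial U)\ge\frac{q^m}{25\sqrt{2\pi}}\,e^{-h^2\rho_1^2/2},
\]
which exceeds $q^m/70$ if $\rho_1$ is small.

For the Euclidean bound take $r=1$ and keep only the bodies whose tips project into $[0,R]^m$. Then \eqref{eq:prisms} holds with $E_j\cap[0,R]^m$ in place of $E_j$, so some realization has $|\partial U|_+\ge q^mR^m/25$. The bodies have diameter $\kappa+1$, and therefore
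\[
 |U|\le(R+2\kappa+2)^m(\kappa+1+h\rho_1).
\]
It remains to let $R\to\infty$ and $\rho_1\to0$.
\end{proof}

Theorem \ref{thm:volume} is a second application of Proposition \ref{prop:key}.

\begin{proof}[Proof of Theorem \ref{thm:volume}]
We may take $r=1$. As in the proof of Lemma \ref{lem:finite}, it suffices to treat finite unions. In Proposition \ref{prop:key} take $M=1$, $\alpha=3\e=1/(2\kappa)$ and $\delta=\dist(\cdot,\R^d\setminus U)$. Put $h=s_0/(2\kappa)$, so that $h\ge d^{-C\kappa^2}$. We may assume that $|U_h\setminus U|\ge|U|$.

Let $X$ be uniform on $U_h\setminus U$, and let $a=a(X')$, where $X'$ is a measurably chosen point of $U$ nearest to $X$. Then \eqref{eq:hyp1} holds. So does \eqref{eq:hyp2}, since $\delta(X)=0$ and $\delta(X+sa)\ge s/\kappa-h\ge\alpha s$ for $s_0\le s\le1$. As $\nabla\delta=0$ outside $U$, the proposition gives
\[
 e^{-C\kappa^2}\le\p(X+\sqrt\tau G\in U)\le\frac{|U|}{|U_h\setminus U|}.
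\]
This proves the first assertion.

For the second one let $d$ be large, and choose mutually orthogonal subspaces $F_1,\dots,F_k$ of dimension $m=\lfloor d/k\rfloor$. Put
\[
 \omega=\frac{\sqrt k}\kappa<1,\qquad b=d^{2/m}-1=O\Big(\frac{\log d}d\Big),\qquad\rho_j=\frac1\omega\Big(\frac b{1-\omega}\Big)^{j-1}.
\]
Let $\Pi_j$ be a stationary Poisson process in $F_j$ with on average $1/d$ points in a ball of radius $\rho_j$. Denote by $D_j(x)$ the distance to $\Pi_j$ from the projection of $x$ onto $F_j$. Let $V$ be the set of $x$ with $D_j(x)\le\rho_j$ for some $j\le k$. Call $x$ good if $\rho_j<D_j(x)\le(1+b)\rho_j$ for all $j\le k$. A given point is in $V$ with probability at most $k/d$, and it is good with probability at least $1-k/d-ke^{-d}\ge1/2$.

For a good $x$ let $w_j\in F_j$ be the unit vector pointing from the projection of $x$ to a nearest point of $\Pi_j$, and let $w=w_1+\dots+w_k$. For $\rho_{j+1}\le t\le\rho_j$ we have
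\[
 D_j(x+tw)\le(1+b)\rho_j-t\le\rho_j-\omega t.
\]
Thus the convex body
\[
 K_x=\bigcup_{\rho_{k+1}\le t\le\rho_1}(x+tw+\omega tB)
\]
is contained in $V$. It is a $(1,\kappa)$-body with center $x+\rho_1w$, since $\omega\rho_1=1$ and $\rho_1|w|=\kappa$. Its distance from $x$ is at most $\sqrt k\rho_{k+1}$, which is less than $d^{-p}$ for large $d$.

Let $U$ be the union of the bodies $K_x$ over good $x\in[0,R]^d$. Then $U_{d^{-p}}$ contains all these points, while $U\subset V\cap[-\kappa-1,R+\kappa+1]^d$. Comparing expectations, we find for large $R$ a realization with $|U_{d^{-p}}|>\frac d{3k}|U|$.
\end{proof}

It remains to treat cubes. The lower bound comes from a planar construction which nearly doubles length, applied once for each additional coordinate.

\begin{proof}[Proof of Theorem \ref{thm:cubes}]
Let $x$ lie in the relative interior of a facet of the cube $K(x)$, and use coordinates parallel to its edges. Suppose that each coordinate of $u$ points towards the farther of the two corresponding facets, with ties broken arbitrarily. Then $\ell(x,u)\ge1/(2\|u\|_\infty)$. By the Cauchy--Schwarz inequality,
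\[
 \E\,\ell(x,G)|\scal G{n(x)}|\ge2^{-d-1}\,\E\frac{|G_1|}{\|G\|_\infty}\ge2^{-d-1}\frac{(\E|G_1|^{1/2})^2}{\E\|G\|_\infty}\ge\frac{0.67\cdot2^{-d-1}}{\sqrt{2\log(2d)}}.
\]
Averaging \eqref{eq:rays} over $u=G$ gives the upper bound.

For the lower bound, define a \emph{configuration} in $\R^k$ to be a finite list of pairs $(Q_i,O_i)$ with the following properties.
\begin{itemize}
\item $O_i\subset\{x_1\ge0\}$ is the orthant generated by an orthonormal basis $n_i,f_{i,1},\dots,f_{i,k-1}$.
\item $Q_i=v_i+\sum_l[0,t_{i,l}]f_{i,l}$ is a $(k-1)$-dimensional box, with $0<t_{i,l}\le1$.
\item $Q_{i'}\cap(Q_i+O_i)=\emptyset$ whenever $i'\ne i$.
\end{itemize}
The area of a configuration is the total $(k-1)$-dimensional volume of its boxes.

\emph{Step 1: the plane.} Let $P=(0,0)$ and $P'=(0,1)$. For $x$ in the half-plane $\{x_1<0\}$ put $\phi=\angle P'Px$ and $\phi'=\angle PP'x$. Let $\phi_j=j\pi/(2N)$. For $0<j<N$ let $p_j$ be the point with $\phi=\phi_j$ and $\phi'=\pi/2-\phi_j$. It lies on the circle with diameter $PP'$, and the rays from $p_j$ through $P$ and $P'$ bound a quadrant. Within $\{x_1<0\}$ this quadrant is the triangle $\{\phi\le\phi_j,\ \phi'\le\pi/2-\phi_j\}$. The two open segments
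\[
 \{\phi=\phi_j,\ \tfrac\pi2-\phi_{j+1}<\phi'<\tfrac\pi2-\phi_j\},\qquad\{\phi'=\tfrac\pi2-\phi_j,\ \phi_{j-1}<\phi<\phi_j\}
\]
lie on its two sides and meet none of the other quadrants. Their lengths are $\sin\phi_j\tan\frac\pi{2N}$ and $\cos\phi_j\tan\frac\pi{2N}$. As $N\to\infty$ the sum of all these lengths tends to $\int_0^{\pi/2}(\sin\phi+\cos\phi)\,\dd\phi=2$.

Take slightly shorter closed subsegments, and pair each with its quadrant translated to the origin. This gives a configuration of length $b\in[1.8,2)$, where $b$ can be as close to $2$ as we wish. Now let $R$ and $1/\eta$ be positive integers. Shrink the picture by the factor $\eta$ and place $R/\eta$ copies side by side. Triangles from different copies are disjoint in $\{x_1<0\}$. We obtain a configuration $(S_j,D_j)$ of length $bR$, with $S_j\subset[-\eta,0]\times[0,R]$.

Let $c_j\ge0$ be the first coordinate of the generator of $D_j$ normal to $S_j$. Every quadrant in $\{x_1\ge0\}$ with vertex $0$ contains $e_1$, so the projections of the segments $S_j$ onto the $x_2$-axis are disjoint. Therefore
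\begin{equation}\label{eq:proj}
 \sum_jc_j\cdot\mathrm{length}(S_j)\le R.
\end{equation}

\emph{Step 2: adding a coordinate.} Let $(Q_i,O_i)$ be a configuration in $\R^k$. By compactness we can choose $\eta$ so small that $\dist(Q_{i'},Q_i+O_i)>2\eta$ for all $i'\ne i$. Take the planar configuration with this $\eta$. Put $T_i(x_1,x_2)=x_1n_i+x_2e_{k+1}$ and
\[
 Q_{ij}=Q_i+T_iS_j,\qquad O_{ij}=\sum_l[0,\infty)f_{i,l}+T_iD_j.
\]
These pairs form a configuration in $\R^{k+1}$. Only the disjointness needs checking. For two pairs with the same $i$, it follows by projecting onto the plane $T_i\R^2$. For $i'\ne i$, project onto $\R^k$: the image of $Q_{i'j'}$ is within distance $\eta$ of $Q_{i'}$, and the image of $Q_{ij}+O_{ij}$ is within distance $\eta$ of $Q_i+O_i$. The area has been multiplied by $bR$.

We start in $\R^1$ with the single pair $(\{0\},[0,\infty))$, of area $1$. After $d-1$ steps we have a configuration in $\R^d$ of area $(bR)^{d-1}$. Its boxes lie within any prescribed distance $\eta_0\in(0,1)$ of $\{0\}\times[0,R]^{d-1}$.

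\emph{Step 3: fitting the cubes into a slab.} Put $h_i=\scal{e_1}{n_i}$ and $w_i=h_i+\sum_l\scal{e_1}{f_{i,l}}$. Thus $w_i\ge1$ is the width, in the direction $e_1$, of the unit cube spanned by the generators of $O_i$. In Step 2 we have
\[
 h_{ij}=c_jh_i,\qquad w_{ij}\le w_i+(\sqrt2-1)h_i.
\]
Consider averages weighted by the areas of the boxes. By \eqref{eq:proj}, the average of $h_i$ in dimension $k$ is at most $b^{1-k}$. So in every dimension the average of $w_i-1$ is at most $(\sqrt2-1)b/(b-1)<1$. By Markov's inequality, the boxes with $w_i\le3$ carry at least half of the area.

For each of these boxes in $\R^d$, take the unit cube with vertex $v_i$ and edges given by the generators of $O_i$. Let $U$ be the union of these cubes. The $i$-th cube is contained in $Q_i+O_i$ and has $Q_i$ on its boundary. Hence $Q_i$ meets no other cube, and the surface area of $U$ is at least $\frac12(bR)^{d-1}$. On the other hand
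\[
 U\subset[-\eta_0,3+\eta_0]\times[-\sqrt d-1,R+\sqrt d+1]^{d-1}.
\]
Letting $R\to\infty$, $\eta_0\to0$ and $b\to2$, we obtain $\Gamma_d\ge2^{d-1}/6$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCLM09} G. Barles, P. Cardaliaguet, O. Ley and A. Monteillet, Uniqueness results for nonlocal Hamilton--Jacobi equations, J. Funct. Anal. 257 (2009), 1261--1287.

\bibitem{CT06} T. M. Cover and J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

\bibitem{F85} H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, in: Stochastic Differential Systems, Lecture Notes in Control and Inform. Sci. 69, Springer, 1985, 156--163.

\bibitem{FM14} M. Fradelizi and A. Marsiglietti, On the analogue of the concavity of entropy power in the Brunn--Minkowski theory, Adv. in Appl. Math. 57 (2014), 1--20.

\bibitem{G05} Z. Gyenes, The ratio of the surface-area and volume of finite union of copies of a fixed set in $\R^n$, MSc thesis, 2005.

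\bibitem{G11} Z. Gyenes, The ratio of the perimeter and the area of unions of copies of a fixed set, Discrete Comput. Geom. 45 (2011), 400--409.

\bibitem{J20} V. Jog, Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications, arXiv:2006.09568.

\bibitem{K98} T. Keleti, A covering property of some classes of sets in $\R^n$, Acta Univ. Carolin. Math. Phys. 39 (1998), 111--118.

\bibitem{KV15} V. Kiss and Z. Vidny\'anszky, Unions of regular polygons with large perimeter-to-area ratio, arXiv:1402.5452.

\bibitem{L13} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013), 885--899; arXiv:1006.3028.

\bibitem{M12} F. Maggi, Sets of Finite Perimeter and Geometric Variational Problems, Cambridge University Press, 2012.

\bibitem{N21} P. Nayar, Reverse isoperimetric inequalities for parallel sets, arXiv:2102.03680.

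\bibitem{R63} C. A. Rogers, Covering a sphere with spheres, Mathematika 10 (1963), 157--164.

\bibitem{S76} L. L. Stach\'o, On the volume function of parallel sets, Acta Sci. Math. (Szeged) 38 (1976), 365--374.

\end{thebibliography}

\end{document}
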